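# Equivalence of least squares and likelihood variance estimators in orthogonal time series regression models using one-variable calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hančová, Vozáriková, Gajdoš and Hanč proved that in a Gaussian orthogonal finite discrete spectrum linear regression model (FDSLRM), the non-negative least squares estimators of variances, NN-(M)DOOLSE, almost surely equal the (restricted) maximum likelihood estimators, (RE)MLE. We give a short self-contained proof. For a fixed white noise variance, both methods choose the same values of all other variances. The two remaining functions of one variable have derivatives that are positive multiples of the same increasing function. Existence, uniqueness and equality of the estimators follow together, with no optimization theory. The proof also gives an explicit formula, which we check on published results for electricity consumption data.

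**Keywords:** finite discrete spectrum linear regression model · variance components · double ordinary least squares · maximum likelihood

## 1 Introduction

Forecasting a time series by the best linear unbiased predictor, an approach known as kriging, requires estimates of the variances in the underlying model. Least squares and maximum likelihood are two standard ways to obtain them, so it is useful to know when they agree.

We study this question for the *finite discrete spectrum linear regression models* of Štulajter [7], [8],

$$X(t)=\sum_{i=1}^k\beta_if_i(t)+\sum_{j=1}^lY_jv_j(t)+w(t),\qquad t=1,2,\dots,\tag{1.1}$$

where

- $k,l\ge0$ are integers and $f_i$, $v_j$ are known real functions,
- $\beta=(\beta_1,\dots,\beta_k)'$ is an unknown real vector,
- $Y_1,\dots,Y_l$ are uncorrelated, with mean zero and variances $\nu_1,\dots,\nu_l\ge0$,
- $w$ is a white noise of variance $\nu_0>0$, uncorrelated with every $Y_j$.

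Thus $\nu=(\nu_0,\dots,\nu_l)'$ lies in $\Upsilon=(0,\infty)\times[0,\infty)^l$.

For orthogonal models, Štulajter and Witkovský [9] showed that the two approaches agree at interior points of $\Upsilon$. Hančová, Vozáriková, Gajdoš and Hanč [2, Theorem 2] proved that, under non-negativity constraints, they agree with probability one, boundary solutions included. This is the main theoretical result of [2], and our goal is an elementary proof of it.

Section 2 gives the assumptions and discusses earlier work. Section 3 defines the estimators, brings their objective functions to a common form and states the theorem. Section 4 contains a numerical check, and Section 5 concludes. The Appendix lists the acronyms and gives the remaining proofs. The whole proof of the theorem consists of Section 3.2 and three paragraphs of the Appendix, and it uses no result from the references.

Our notation mostly follows [2]. A prime denotes transposition, $\mathscr L(\cdot)$ is a column space, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $a_+=\max(a,0)$.

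## 2 Theoretical background for orthogonal FDSLRM

The observation $X=(X(1),\dots,X(n))'$ of (1.1) follows the linear mixed model

$$X=F\beta+VY+w,\qquad \operatorname{Cov}\{X\}=\Sigma_\nu=\nu_0I_n+\sum_{j=1}^l\nu_jv_jv_j',\tag{2.1}$$

where $F=\{f_i(t)\}$, $V=\{v_j(t)\}$, and $v_j$ now denotes the $j$-th column of $V$. Throughout we make the same two assumptions as [2]:

$$\textit{identifiability:}\quad \operatorname{rank}(F\;V)=k+l<n,\tag{2.2}$$

$$\textit{orthogonality:}\quad F'V=0\ \text{ and }\ V'V\text{ is diagonal}.\tag{2.3}$$

The model is *Gaussian* if $X\sim\mathcal N_n(F\beta,\Sigma_\nu)$ for some $\beta$ and some $\nu\in\Upsilon$.

The proof in [2] rests on six auxiliary statements (Propositions 2–7 there). Least squares is written as a quadratic program, and the likelihood problem is made convex by a nonlinear substitution. For each problem, a Hessian and coercivity give existence and uniqueness. The two Karush–Kuhn–Tucker (KKT) systems are then derived and matched.

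The question also has older roots in order-restricted inference. Thompson [10] expressed non-negativity of variance components as an ordering of expected mean squares. Using nonlinear programming, he obtained a pooling algorithm for restricted maximum likelihood when this ordering is a tree. Our passage to eigenvalues in Section 3.2 is the same classical idea.

Barlow, Bartholomew, Bremner and Brunk [1, Theorem 1.10] showed that an order-restricted least squares fit also minimizes every Bregman loss. Jordan, Mühlemann and Ziegel [3] give another proof and extensions. Remark 1 compares this general theory with our argument. Minimizing over some variables first is a standard device as well; see Rote [6] for its use in isotonic regression.

## 3 Least squares and maximum likelihood estimation of $\nu$

### 3.1 Definition of the estimators

Let $x\in\mathbb R^n$ be a realization of $X$. Put $M_F=I_n-F(F'F)^{-1}F'$, and let $e=M_Fx$ be the vector of ordinary least squares residuals. For $k=0$ we take $M_F=I_n$. Empty sums equal $0$ and empty determinants equal $1$.

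*Least squares estimators – NN-DOOLSE, NN-MDOOLSE*

These estimators solve the problems

$$\begin{array}{lll}
\textbf{NN-DOOLSE}&\textit{minimize}&Q(\nu)=\|ee'-\Sigma_\nu\|^2\\[3pt]
\textbf{NN-MDOOLSE}&\textit{minimize}&Q(\nu)=\|ee'-M_F\Sigma_\nu M_F\|^2\\[3pt]
&\textit{subject to}&\nu\in[0,\infty)^{l+1}.
\end{array}\tag{3.1}$$

*Likelihood estimators – MLE, REMLE*

Write $R(\nu)=\min_\beta\,(x-F\beta)'\Sigma_\nu^{-1}(x-F\beta)$. Multiplying the Gaussian loglikelihoods by $-2$ and dropping constants gives the problems

$$\begin{array}{lll}
\textbf{MLE}&\textit{minimize}&L(\nu)=\ln\det\Sigma_\nu+R(\nu)\\[3pt]
\textbf{REMLE}&\textit{minimize}&L(\nu)=\ln\det\Sigma_\nu+\ln\det(F'\Sigma_\nu^{-1}F)+R(\nu)\\[3pt]
&\textit{subject to}&\nu\in\Upsilon.
\end{array}\tag{3.2}$$

These objectives are undefined at $\nu_0=0$, where $\Sigma_\nu$ has rank at most $l<n$.

We treat both pairs of estimators at once by setting

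$$m=\begin{cases}n-l&\text{for NN-DOOLSE and MLE},\\ n-k-l&\text{for NN-MDOOLSE and REMLE}.\end{cases}$$

By (2.2), $m>0$.

### 3.2 Common form of the objective functions

By (2.2) and (2.3), $\mathbb R^n$ has an orthonormal basis whose first $l$ vectors are $v_j/\|v_j\|$ and whose last $k$ vectors span $\mathscr L(F)$. In this basis

$$\Sigma_\nu=\operatorname{diag}(\theta_1,\dots,\theta_l,\theta_0,\dots,\theta_0),\qquad \theta_0=\nu_0,\quad\theta_j=\nu_0+\nu_j\|v_j\|^2,\tag{3.3}$$

and $M_F\Sigma_\nu M_F$ is the same matrix with its last $k$ diagonal entries replaced by zeros. The linear map $\nu\mapsto\theta$ is a bijection. It turns the constraints $\nu_j\ge0$ into $\theta_j\ge\theta_0$ for $j=1,\dots,l$.

The last $k$ coordinates of $e$ vanish. Denote the squares of its first $l$ coordinates by $s_j$, and the sum of the remaining squares by $r$:

$$s_j=\frac{(e'v_j)^2}{\|v_j\|^2},\qquad r=\|e\|^2-\sum_{j=1}^ls_j.$$

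Then $r$ is the squared distance from $x$ to $\mathscr L(F\;V)$.

For symmetric $A$ we have $\|ee'-A\|^2=\|e\|^4+\operatorname{tr}A^2-2e'Ae$. Hence

$$Q=\|e\|^4+(m\theta_0^2-2r\theta_0)+\sum_{j=1}^l(\theta_j^2-2s_j\theta_j).\tag{3.4}$$

The vector $x-F\beta$ shares its first $n-k$ coordinates with $e$, and a suitable $\beta$ makes the other $k$ vanish. So $R(\nu)=r/\theta_0+\sum_js_j/\theta_j$. Also $F'\Sigma_\nu^{-1}F=F'F/\theta_0$, so the extra term in REMLE is a constant minus $k\ln\theta_0$. Hence

$$L=\text{const}+\Big(m\ln\theta_0+\frac r{\theta_0}\Big)+\sum_{j=1}^l\Big(\ln\theta_j+\frac{s_j}{\theta_j}\Big).\tag{3.5}$$

Differentiating each bracket in (3.4) and (3.5) yields the following statement.

**Proposition 1 (common form of the objectives).** *Up to an additive constant, each problem in (3.1) and (3.2) has the form*

$$\begin{array}{ll}\textit{minimize}&\varphi_0(\theta_0)+\varphi_1(\theta_1)+\dots+\varphi_l(\theta_l)\\[3pt] \textit{subject to}&\theta_0\in J,\quad\theta_j\ge\theta_0\quad(j=1,\dots,l),\end{array}$$

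*where, for $u\in J$,*

$$\frac{d\varphi_0}{du}=g(u)\,(mu-r),\qquad\frac{d\varphi_j}{du}=g(u)\,(u-s_j)\quad(j=1,\dots,l).\tag{3.6}$$

*For least squares, $J=[0,\infty)$ and $g(u)=2$. For likelihood, $J=(0,\infty)$ and $g(u)=u^{-2}$.*

### 3.3 Equivalence and computational form of the estimators

Apart from the endpoint of $J$, the two methods differ only in the positive factor $g$. This factor turns out to have no effect on the minimizer, which is determined by

$$h(u)=mu-r+\sum_{j=1}^l(u-s_j)_+,\qquad u\ge0.\tag{3.7}$$

The function $h$ is continuous, strictly increasing and unbounded, and $h(0)=-r\le0$. It therefore has exactly one zero $\tau\ge0$, and $\tau>0$ if and only if $r>0$. Define $\tilde\nu$ by

$$\tilde\nu_0=\tau,\qquad\tilde\nu_j=\frac{(s_j-\tau)_+}{\|v_j\|^2}\quad(j=1,\dots,l).\tag{3.8}$$

Part (3) of the following theorem is Theorem 2 of [2].

**Theorem 1 (NN-(M)DOOLSE equals (RE)MLE).** *Consider an FDSLRM satisfying (2.2) and (2.3).*

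1. *For every $x\in\mathbb R^n$, $\tilde\nu$ is the unique solution of the NN-(M)DOOLSE problem.*
2. *If $x\notin\mathscr L(F\;V)$, then $\tilde\nu$ is also the unique solution of the (RE)MLE problem. Otherwise $\tilde\nu_0=0$ and the (RE)MLE problem has no solution.*
3. *If the model is Gaussian, then*

$$P(\text{NN-DOOLSE}=\text{MLE})=P(\text{NN-MDOOLSE}=\text{REMLE})=1.$$

*Proof.* Given in the Appendix.

Since $h$ is piecewise linear, its zero can be written down.

**Corollary 1 (computational form).** *Let $s_{(1)}\le\dots\le s_{(l)}$ be the numbers $s_j$ in increasing order. Then*

$$\tau=\min_{0\le q\le l}\ \frac{r+s_{(1)}+\dots+s_{(q)}}{m+q}.\tag{3.9}$$

*Proof.* Given in the Appendix.

Once $r$ and the $s_j$ are known, the estimates cost $O(l\log l)$ operations. The algorithm in [2, Table 3] instead examines up to $2^l$ linear systems.

*Remark 1.* Put $s_0=r/m$. Up to a constant, (3.4) equals $m(\theta_0-s_0)^2+\sum_{j\ge1}(\theta_j-s_j)^2$. Thus NN-(M)DOOLSE is an isotonic regression for the simple tree order $\theta_0\le\theta_j$. Formulas (3.8) and (3.9) are the known solution for that order ([4], [5, chap. 1]) and correspond to the pooling rule of [10].

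When all $s_j$ are positive, (3.5) is, up to a constant, the weighted Bregman loss generated by $-\ln$. After Section 3.2, one could therefore obtain part (3) by citing [1, Theorem 1.10]. The standard proof of that theorem uses the characterization of the projection onto a convex cone, an averaging property of its level sets, and an identity for Bregman losses. Our proof replaces these by the single derivative (A.1), and it allows $s_j=0$.

## 4 Application in a real data example

We check (3.8) and (3.9) on the first electricity consumption model of [2, Section 5], whose solution lies on the boundary of $\Upsilon$. Here $n=24$, $k=3$, $l=4$ and $\|v_j\|^2=12$.

The natural estimates in [2, Table 4] are the numbers $r/17$ and $s_j/12$, reported as $(3.53,\,0.37,\,1.86,\,0.00,\,1.26)$. They give $r\approx60.01$ and $s\approx(4.44,\,22.32,\,0.00,\,15.12)$. For both values of $m$, the minimum in (3.9) occurs at $q=1$.

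**Table 1.** Estimates of $\nu$ for the electricity consumption data.

| method | $m$ | formulas (3.8), (3.9) | reported in [2] |
|---|---|---|---|
| MLE | 20 | (2.86, 0.13, 1.62, 0, 1.02) | (2.86, 0.13, 1.62, 0.00, 1.03) |
| REMLE | 17 | (3.33, 0.09, 1.58, 0, 0.98) | (3.34, 0.09, 1.59, 0.00, 0.99) |

The entries differ by at most $0.01$, which is consistent with the rounding of our inputs.

## 5 Conclusions

In an orthogonal FDSLRM, non-negative least squares and maximum likelihood both reduce to the scalar equation $h(u)=0$. The sign of $h$ settles existence, uniqueness and equality for both pairs of estimators, with interior and boundary solutions treated together. The convex reformulation, Hessians, coercivity and KKT systems of the original proof are not needed.

Parts (1) and (2) of Theorem 1 are deterministic. Part (3) therefore holds for every distribution of $X$ with a Lebesgue density, if (RE)MLE is understood as the solution of (3.2).

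## Appendix

*Acronyms*

| acronym | meaning |
|---|---|
| FDSLRM | finite discrete spectrum linear regression model, (1.1) |
| KKT | Karush–Kuhn–Tucker |
| NN-DOOLSE | non-negative double ordinary least squares estimator, (3.1) |
| NN-MDOOLSE | its modified version, (3.1) |
| MLE, REMLE | maximum likelihood and restricted maximum likelihood estimator, (3.2) |
| NN-(M)DOOLSE, (RE)MLE | either pair of estimators, with the corresponding $m$ |

*Equivalence of the estimators*

**Proof of Theorem 1.** Take any of the four problems in the form given by Proposition 1, and fix $\theta_0=u\in J$. The variables $\theta_1,\dots,\theta_l$ then range independently over $[u,\infty)$. By (3.6), the derivative of $\varphi_j$ at $\theta_j$ has the sign of $\theta_j-s_j$. So the unique best choice is $\theta_j=\max(u,s_j)$, and it remains to minimize

$$p(u)=\varphi_0(u)+\sum_{j=1}^l\varphi_j\big(\max(u,s_j)\big),\qquad u\in J.$$

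The $j$-th term of the sum is constant for $u\le s_j$ and equals $\varphi_j(u)$ for $u\ge s_j$. If the junction $s_j$ lies in $J$, both pieces have derivative zero there. The term thus has derivative $g(u)(u-s_j)_+$ throughout $J$, and

$$\frac{dp}{du}=g(u)\,h(u).\tag{A.1}$$

This has the sign of $u-\tau$. If $\tau\in J$, the unique minimizer is therefore $\theta_0=\tau$, $\theta_j=\max(\tau,s_j)$, which is $\tilde\nu$ by (3.3).

The case $\tau\notin J$ occurs exactly when the problem is a likelihood problem and $r=0$, that is, $x\in\mathscr L(F\;V)$. Then $\tau=0$, so $p$ is strictly increasing on $(0,\infty)$ and has no minimizer. This proves (1) and (2). Finally, $\mathscr L(F\;V)$ is a proper subspace of $\mathbb R^n$ by (2.2), and a Gaussian $X$ has a density because its true $\nu_0$ is positive. Hence $P\big(X\in\mathscr L(F\;V)\big)=0$, which gives (3). ∎

*Computational form*

**Proof of Corollary 1.** Let $\tau_q$ be the $q$-th fraction in (3.9). The positive numbers among $u-s_{(1)}\ge\dots\ge u-s_{(l)}$ come first, so their sum is the largest partial sum of this sequence. Therefore

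$$h(u)=\max_{0\le q\le l}\Big(mu-r+\sum_{i=1}^q(u-s_{(i)})\Big)=\max_{0\le q\le l}\,(m+q)(u-\tau_q).$$

The right-hand side vanishes at $u=\min_q\tau_q$. ∎
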